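\documentclass[12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{On the Number of Trapping Sets of Variable-Regular LDPC Codes and the Worst-Case Cost of Finding Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many trapping sets a low-density parity-check (LDPC) code can have, and how long it takes to list them. The code has $n$ variable nodes of degree $d_l\ge3$, check degrees at most $d_r$ and girth at least $g\ge 6$. The sets are connected, with at most $a$ variable nodes and at most $b\le(d_l-2)a$ unsatisfied checks. We first let $d_r$ grow with $a$, $b$, $d_l$ and $g$ fixed. For $g=6$ and $g=8$, the worst-case answer to both questions is $n\,d_r^{\kappa+O(1)}$, where, respectively,
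\[
\kappa=\frac{2a+b}{d_l}\qquad\text{and}\qquad \kappa=\frac{(3d_l-4)a+(2d_l-3)b}{2(d_l-1)^2}.
\]
The lower bound assumes $\kappa\ge16$, and the error term is absolutely bounded. The upper bound comes from a layered search that finds elementary and non-elementary sets alike. For any girth, the exponent is $O(g^2(a/T+b/d_l))$, where $T=(d_l-1)^{\lfloor (g-2)/4\rfloor}$. This is the right order, up to an additive constant, for $g\le16$ and $g=22,24$. Under the exponential time hypothesis, at these girths and for infinitely many $a$, merely detecting an $(a,0)$ elementary trapping set needs an exponent of the same order up to a logarithmic factor. Finally, if $d_l$ grows, $d_r$ is polynomial in $d_l$ and $b\le a$, the elementary sets can be listed in time $n\,2^{o(a)}$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{terative} decoders of low-density parity-check (LDPC) codes fail at low noise levels mainly on small subgraphs of the Tanner graph, called \emph{trapping sets}~\cite{Rich}. An $(a,b)$ trapping set has $a$ variable nodes and $b$ check nodes of odd degree. The most harmful ones tend to be \emph{elementary trapping sets} (ETSs), in which no check has degree above two. To estimate or lower the error floor of a code, one wants a complete list of its trapping sets in a given range of $a$ and $b$.

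Finding such sets is NP-hard~\cite{MM,DBhard}, and so is the minimum distance problem for regular LDPC codes~\cite{Jia}. Branch-and-bound searches are nevertheless effective for short codes~\cite{WKP,RY}.

Karimi and Banihashemi~\cite{KB} showed that most small ETS structures of variable-regular codes are \emph{layered supersets} (LSSs) of cycles. Such a set is obtained from a cycle by repeatedly adding a variable node with at least two checks in the current subgraph. Their classification covers variable degrees $3$ to $6$, girths $6$ and $8$, and $a,b\le10$. Hashemi and Banihashemi~\cite{HB} reached the remaining leafless structures by adding path and lollipop expansions, and later treated non-elementary sets~\cite{HBnon}. Dehghan and Banihashemi related the smallest trapping sets to cages~\cite{DBcage}, and studied average multiplicities in random ensembles~\cite{DBavg}. Dumer \emph{et al.}~\cite{DKP} used cluster enumeration for distance verification. In a code of length $n$ and check degree $d_r$, this approach visits about $n\,d_r^{a-1}$ sets to find the codewords of weight $a$.

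These results leave open how much a layered search saves in general, and whether another method could do better. In this work, we answer both questions in the worst case, in terms of the exponent of $d_r$. For girths $6$ and $8$ and every variable degree $d_l\ge3$, we determine the exponent up to an absolute additive constant (Theorems~\ref{up68} and~\ref{low68}). The upper bound covers all connected trapping sets and stopping sets, and needs no table of structures. The lower bound counts only leafless ETSs. It applies to every listing algorithm, since it bounds the size of the output.

For girth $g$, the exponent is $O(g^2(a/T+b/d_l))$, where $T=(d_l-1)^{\lfloor(g-2)/4\rfloor}$ has the order of Tanner's tree bound on minimum distance~\cite{Tanner} (Theorem~\ref{upg}). The quantity that limits how small a trapping set can be thus also limits how many there can be. We match this order for $g\le16$ and $g=22,24$, where good cages are known (Theorem~\ref{lowg}). Under the exponential time hypothesis, detection is almost as hard as listing at these girths (Theorem~\ref{eth}). The upper bounds above contain a factor $(d_la)^{O(a)}$. For ETSs with $b\le a$, large $d_l$ and $d_r$ polynomial in $d_l$, we give a second search whose whole running time is subexponential in $a$ (Theorem~\ref{subexp}).

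Several ideas come from other areas. LSS growth is two-neighbor bootstrap percolation. Every $d$-regular graph on $a$ vertices has a percolating set of size at most $2a/(d+1)$~\cite{ABW,Reich}, and smaller ones exist at large girth~\cite{CFKR}. Those seeds may lie far apart, so they do not directly give a local search. We borrow the random ordering argument behind the first of these bounds in the proof of Theorem~\ref{upg}. That theorem resembles Subramanian's polynomial bound on the number of nearly shortest cycles in a graph~\cite{Sub}. Theorem~\ref{subexp} uses sampling in the manner of Sapozhenko~\cite{Sap}. Its closest relative known to us is the counting of arcs in finite planes~\cite{BR}.

Section II gives the definitions. Section III describes the search. Section IV contains the upper and lower bounds, and Section V concludes the paper.

\section{Definitions and Notations}

Let $G=(L\cup R,E)$ be a Tanner graph with variable nodes $L$ and check nodes $R$, and let $n=|L|$. We call $G$ a \emph{$(d_l,d_r,g)$ graph} if every variable node has degree $d_l\ge3$, every check has degree at most $d_r$, and the girth is at least the even number $g\ge6$. We assume $d_r\ge2$, and often write $d$ for $d_l$. Put
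\[
j=\lfloor (g-2)/4\rfloor,\qquad T=(d-1)^j .
\]
Since $g>4j$, two nodes of $G$ are joined by at most one path with at most $2j$ edges.

For $S\subset L$, let $\Gamma(S)$ be its set of neighbors and $G(S)$ the subgraph induced by $S\cup\Gamma(S)$. A check in $\Gamma(S)$ is \emph{satisfied} or \emph{unsatisfied} according as its degree in $G(S)$ is even or odd. The set $S$ is \emph{connected} if $G(S)$ is. Two variable nodes are \emph{adjacent} if they share a check, and distances within $S$ refer to this adjacency. The \emph{normal graph} of an ETS has the variable nodes as vertices and the satisfied checks as edges. An ETS is \emph{leafless} if its normal graph has minimum degree at least two.

Let $\cC(a,b)$ be the family of nonempty connected sets $S$ with $|S|\le a$ such that $G(S)$ has at most $b$ checks of degree one. It contains every connected $(a',b')$ trapping set with $a'\le a$ and $b'\le b$, and every connected stopping set of size at most $a$. Let $\cE(a,b)$ consist of the leafless ETSs in $\cC(a,b)$. In running times, a table lookup counts as one operation.

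\section{Layered Growth and the Search Algorithm}

Given $X\subset L$, call a check \emph{known} if it lies in $\Gamma(X)$. We enlarge $X$ in two ways.
\begin{itemize}
\item A \emph{branching step} adds one variable node that has a known check.
\item A \emph{forced step} adds the variable nodes of a path $c_0v_1c_1\cdots v_tc_t$, where $1\le t\le j$, the distinct checks $c_0$ and $c_t$ are known, and no $v_i$ is in $X$.
\end{itemize}
A forced step is determined by its two end checks. For $g=6,8$, it adds one node with at least two known checks, which is the LSS expansion of~\cite{KB} without the restriction to ETSs. The \emph{cost} of a connected set $S$ from a root $v\in S$ is the least number of branching steps in a sequence of steps leading from $\{v\}$ to $S$.

\medskip
\noindent\textbf{Algorithm 1}: Search for the members of $\cC(a,b)$ of cost at most $k$.
\begin{algorithmic}[1]
\STATE Tabulate the paths between checks that have at most $j$ variable nodes, indexed by their ends.
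\STATE For each $v\in L$, call $\text{Grow}(\{v\},k)$.
\end{algorithmic}
\noindent\textbf{Routine} $\text{Grow}(X,h)$:
\begin{algorithmic}[1]
\STATE If $|X|>a$, return. If $X\in\cC(a,b)$, record $X$.
\STATE For each pair of known checks that defines a forced step, giving $X'$, call $\text{Grow}(X',h)$.
\STATE If $h>0$, then for each branching step, giving $X'$, call $\text{Grow}(X',h-1)$.
\end{algorithmic}
\medskip

\begin{lemma}\label{count}
For an integer $k\ge0$, Algorithm 1 makes at most $2(da)^{2a}\,n\,d_r^{k}$ calls. For fixed $a,d,g$ and $k\ge j-1$, its running time is $O(n\,d_r^k)$.
\end{lemma}
\begin{IEEEproof}
A call is specified by a root and at most $a$ steps. Number the known checks, of which there are at most $da$. Describe a forced step by the numbers of its ends, and a branching step by one number written twice. There are at most $2(da)^{2a}$ such sequences. Each of the at most $k$ branching steps also needs one of at most $d_r$ choices of a neighbor. Finally, the table has at most $j\,n\,d^{j+1}d_r^{j-1}$ entries.
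\end{IEEEproof}

We will twice need to join scattered nodes cheaply.

\begin{lemma}\label{join}
Let $S$ be connected and $\emptyset\ne Z\subset S$. Suppose that every node of $S$ at distance more than $r$ from $Z$ has at least $M$ nodes of $S$ within distance $r$. Then $Z$ lies in a connected subset of $S$ of size at most $(4r+1)(|Z|+|S|/M)$.
\end{lemma}
\begin{IEEEproof}
Start with $Y=Z$, and keep adding a node at distance more than $2r$ from $Y$ while one exists. The added nodes have disjoint balls of radius $r$, so there are at most $|S|/M$ of them. At the end, every node is within distance $2r$ of $Y$. Since $S$ is connected, the graph that joins members of $Y$ at distance at most $4r+1$ is connected. Each edge of a spanning tree of this graph is realized with at most $4r$ further nodes.
\end{IEEEproof}

\section{Number of Trapping Sets of Left-Regular LDPC Codes and Complexity of the Search}

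\subsection{Motivating Examples}

\begin{example}\label{ex1}
Let $d=4$ and $g=6$. Delete an edge $vw$ from $K_5$, and join a new vertex $u$ to $v$ and $w$. This is the normal graph of one of the three $(6,2)$ ETS structures in~\cite{KB}. From the root $u$, we branch to $v$ and to $w$, and the other three nodes are then forced. The cost is $2$. The structures that we use for the lower bound carry many such attachments.
\end{example}

\begin{example}
For $d=4$ and $g=6$, the LSS search for the $(8,8)$ class needs cycles of length up to $16$ and misses $20$ structures~\cite{KB}. By Theorem~\ref{up68} below, Algorithm 1 with $k=4$ finds every connected set in this class, including the non-elementary ones.
\end{example}

\subsection{$g=6$ and $g=8$}

Define $\kappa=(x+y)a+xb$, with the following constants.
\[
\begin{array}{c|cccc}
g & x & y & N & \rho\\ \hline
6 & 1/d & 1/d & d+1 & 2\\
8 & (2d-3)/(2(d-1)^2) & 1/(2d-2) & 2d & 3
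\end{array}
\]
These are the values of $\kappa$ in the abstract. In both rows,
\begin{equation}\label{id}
x\ge y,\qquad y+(d-1)x=1,\qquad (x+y)N-2x=\rho .
\end{equation}

\begin{theorem}\label{up68}
Let $g\in\{6,8\}$. In a $(d_l,d_r,g)$ graph, every $S\in\cC(a,b)$ has cost at most $k=\lfloor\kappa-1-2x\rfloor$ from every root. Hence $|\cC(a,b)|\le2(da)^{2a}\,n\,d_r^k$, and for fixed $a,d$ and $k\ge0$, Algorithm 1 lists $\cC(a,b)$ in time $O(n\,d_r^k)$.
\end{theorem}
\begin{IEEEproof}
Grow a set $X$ inside $S$ from the root, and branch only when no forced step is available. Give each node of $S$ a first token of weight $x$ and a second token of weight $y$. They are spent when the node first has at least one, respectively two, known checks. Give each degree-one check of $G(S)$ a token of weight $x$, spent when the check becomes known. The total weight is at most $\kappa$.

The root spends its own two tokens. Each of its $d$ checks either has degree one or leads to another node of $S$, and these nodes are distinct because $g\ge6$. So the root spends weight at least $x+y+dx=1+2x$.

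Consider a branching step that adds $v$. Just before it, every node of $S\setminus X$ has at most one known check. The step spends the second token of $v$. Each of the $d-1$ newly known checks either has degree one or leads to another node of $S\setminus X$, and these nodes are distinct. So each such check spends a further token. If $g=6$, or if $d-1$ of these further tokens have weight $x$, the step spends at least $y+(d-1)x=1$.

Otherwise $g=8$, and the step spends the second token of some node $w$ adjacent to $v$. Then $w$ has exactly two known checks, and we add it next by a forced step. Each of its other $d-2$ checks has degree one or leads to a node $u$ outside $X\cup\{v,w\}$. These nodes are distinct. None is adjacent to $v$, since $G$ has no cycle of length $4$ or $6$. Each therefore still had at most one known check, and spends a token now. The two steps together spend at least $1+(d-1)+(d-2)$ tokens, of total weight at least $(2d-2)y=1$.

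The number of branching steps is thus at most $\kappa-1-2x$. Lemma~\ref{count} gives the rest.
\end{IEEEproof}

\begin{theorem}\label{low68}
Fix $g\in\{6,8\}$, $d\ge3$, $a$ and $b\le(d-2)a$, with $\kappa\ge16$. For every sufficiently large $d_r$, there is a $(d_l,d_r,g)$ graph with $|\cE(a,b)|\ge n\,d_r^{\kappa-16}$.
\end{theorem}
\begin{IEEEproof}
We choose a normal graph $H$, build a Tanner graph with many copies of it, and check the girth.

\underline{The structure}: A \emph{block} is $K_{d+1}$ for $g=6$, or $K_{d,d}$ for $g=8$, with one edge deleted. It has $N$ vertices, and we call the two vertices of the deleted edge its ends. A \emph{loop} at a vertex $u$ is a chain of one or more blocks, joined end to end by edges, whose two outer ends are joined to $u$.

Let $s^*$ and $\ell^*$ be the real solution of
\[
s^*+N\ell^*=a,\qquad (d-2)s^*-2\ell^*=b .
\]
Both are nonnegative, and $\kappa=s^*+\rho\ell^*$ by (\ref{id}). Put $B=\lfloor\ell^*\rfloor$.

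If $s^*<10$, then $B\ge2$. Let $H$ be a ring of $B$ blocks, joined end to end, and put $s=0$. This structure has at most $a$ nodes and no unsatisfied checks, and $\rho B>\kappa-13$.

If $s^*\ge10$, let $s$ be the largest even integer not above $s^*-2$, and put $\ell=\min\{B,(d-2)s/2\}$. We form a \emph{skeleton} with $s$ vertices and $s$ edges. For even $d$, it is a cycle. For odd $d$, it is a cycle of length $s-r$ with $r=\min\{\ell,s/2\}$ pendant vertices attached to distinct cycle vertices. The cycle has length at least $4$.

Attach $\ell$ loops with $B$ blocks in total, at least one loop at each pendant vertex, keeping all degrees at most $d$. This is possible, since there is room for $(d-2)s/2$ loops when $d$ is even and for $(d-3)s/2+r$ loops when $d$ is odd. The resulting graph $H$ has $s+NB\le a$ vertices. It has $(d-2)s-2\ell$ unsatisfied checks, a number that is either zero or less than $(d-2)(s^*-2)-2(\ell^*-1)\le b$. Also $s+\rho B>\kappa-7$.

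In both cases $H$ is simple, connected and leafless. For $g=8$, it has no triangle.

\underline{The Tanner graph}: Let $q$ be a prime with $d_r/4\le q\le d_r/2$. Every variable node will have a \emph{type}, which is a vertex of $H$, and a \emph{label}, which is an affine function on $\mathbb{F}_q$.

We first define a \emph{block graph}. For $g=6$, number the vertices of the block $0,\dots,d$, and let $\{0,1\}$ be the deleted edge. Consider the polynomials
\[
f(X,Y)=\alpha XY+\beta(X+Y)+\gamma,\qquad f(0,1)=0 .
\]
Such an $f$ gives vertex $i$ the label $f(i,\cdot)$ and edge $\{i,i'\}$ the value $f(i,i')$. For $g=8$, call the two sides of the block rows and columns, numbered $1,\dots,d$, and delete the edge $(1,1)$. Consider
\[
f(X,Y)=\alpha XY+\beta X+\beta'Y+\gamma,\qquad f(1,1)=0 .
\]
Row $i$ has label $f(i,\cdot)$, column $i'$ has label $f(\cdot,i')$, and edge $(i,i')$ has value $f(i,i')$.

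The variable nodes of the block graph are the pairs (vertex, label) that occur. Its checks are the pairs (edge, value) that occur on undeleted edges. For each such edge at its vertex, a node is joined to the check carrying the value that its label gives. All nodes of one end type are also joined to a \emph{junction} check, and all nodes of the other end type to a second junction. The $q^\rho$ polynomials give $q^\rho$ distinct copies of the block between the two junctions.

For a ring, place $B$ block graphs in a cycle, with consecutive ones sharing a junction. Then $n\le aq^2$.

Otherwise, create a node $(u,\lambda)$ for each skeleton vertex $u$ and each affine function $\lambda$. Give the skeleton edges $e$ at $u$ distinct numbers $i(u,e)\in\{1,2,3\}$, and join $(u,\lambda)$ to the check $(e,\lambda(i(u,e)))$. For each node $(u,\lambda)$ and each loop at $u$, create a new chain of block graphs, with consecutive ones sharing a junction. Join $(u,\lambda)$ to the two outer junctions. Complete its degree to $d$ with new checks of degree one. Then $n\le aq^4$.

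Agreement of the skeleton labels on all skeleton edges is a system of $s$ homogeneous linear equations in $2s$ unknowns. In both cases, therefore, there are at least $q^{s+\rho B}$ ETSs with normal graph $H$, each with one node of each type.

\underline{Degrees and girth}: Every check of degree above one belongs to an edge of $H$. A node of type $u$ has exactly one check for each edge at $u$. If two nodes of the same type share a check, their labels agree at a point of $\{0,\dots,d\}$, and different checks of a node correspond to different points. This also holds for junctions, where the labels vanish at the point of the deleted edge. Check degrees are thus at most $2q\le d_r$. Distinct affine functions agree in at most one point, and $H$ is simple, so there are no $4$-cycles. This completes the construction for $g=6$.

For $g=8$, consider the three variable nodes of a $6$-cycle. Their types cannot be distinct, because $H$ has no triangle. They cannot be $u,u,v$ with $v\ne u$, because the node of type $v$ has only one check for the edge $uv$. So the types are equal, and the three labels agree in pairs at distinct points $z_1,z_2,z_3\in\{0,\dots,d\}$. Adding the three differences of labels shows that their slopes satisfy
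\begin{equation}\label{slopes}
(\sigma_1-\sigma_2)z_1+(\sigma_2-\sigma_3)z_2+(\sigma_3-\sigma_1)z_3=0 .
\end{equation}
We exclude this as in~\cite{EFR}. For fixed $d$, Behrend's construction~\cite{Beh} gives $\Lambda\subset\mathbb{F}_q$ of size $q^{1-o(1)}$ in which every equation $\mu\sigma+\nu\sigma'=(\mu+\nu)\sigma''$, with integers $1\le\mu,\nu\le d$, has only constant solutions. Equation (\ref{slopes}) has this form after reordering the slopes.

Choose an independent uniformly random translate of $\Lambda$ for each type, and keep only the nodes whose slope lies in it. A remaining $6$-cycle would have equal slopes, hence equal labels, which is impossible. Each copy of $H$ survives with probability at least $(|\Lambda|/q)^a=q^{-o(1)}$, so some choice keeps $q^{s+\rho B-o(1)}$ copies.

In all cases $|\cE(a,b)|/n\ge q^{\kappa-15-o(1)}$, which proves the theorem.
\end{IEEEproof}

\begin{remark}
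Suppose that $a=s+N\ell$ and $b=(d-2)s-2\ell\ge0$, with $s\ge8$ even and $\ell\ge0$ an integer. Then no rounding is needed. The construction gives the exponent $\kappa-4-o(1)$, and Theorem~\ref{up68} gives $\kappa-2$.
\end{remark}

\begin{remark}
An LSS of a cycle has a $2$-connected normal graph, while a skeleton with a loop has a cut vertex. These nearly extremal structures are therefore among those that the LSS search from cycles misses.
\end{remark}

\subsection{Arbitrary Girth}

\begin{theorem}\label{upg}
In a $(d_l,d_r,g)$ graph, every $S\in\cC(a,b)$ has cost at most $82j^2(a/T+b/d)$ from every root. Let $k$ be the integer part of this number, or $j-1$ if that is larger. Then $|\cC(a,b)|\le2(da)^{2a}\,n\,d_r^k$, and for fixed $a,d,g$, Algorithm 1 lists $\cC(a,b)$ in time $O(n\,d_r^k)$.
\end{theorem}
\begin{IEEEproof}
All paths and steps below lie in $G(S)$. Call a set \emph{closed} if it admits no forced step. Let $\cl(X)$ be obtained from $X$ by applying forced steps until it is closed.

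A closed set $X'\supset X$ contains every node added to $X$ by a forced step. Otherwise, a maximal run of nodes of that path outside $X'$ would be a forced step for $X'$. So $\cl(X)$ is the smallest closed superset of $X$, and it is monotone in $X$.

\underline{Branches}: Call a node \emph{light} if more than $(d-1)/(j+1)$ of its checks have degree one. The number $h$ of light nodes is at most $(j+1)b/(d-1)$. For a check $c$ of a node $v$, the \emph{branch} at $(v,c)$ consists of the variable nodes on paths
\[
v=v_0,\,c_1,\,v_1,\dots,c_t,\,v_t,\qquad 0\le t\le j,\quad c_1\ne c .
\]
A path that enters a non-light node can continue through at least $(d-1)j/(j+1)$ checks. Distinct paths have distinct ends, since $g>4j$. Hence a branch without light nodes has at least $M+1$ nodes, where
\[
M=\bigl((d-1)j/(j+1)\bigr)^j\ge T/e .
\]

We use the following fact.
\begin{quote}
$(*)$ If $X$ is closed, $c$ is a known check of $v$, and the branch at $(v,c)$ meets $X$, then $v\in X$.
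\end{quote}
Indeed, suppose that $v\notin X$. Follow a path of the branch to $X$, and let $c_i$ be its first known check. Then $c,v_0,c_1,\dots,v_{i-1},c_i$ is a path, by the girth condition, and it is a forced step. This is a contradiction.

\underline{A small generating set}: Let $Z_0$ consist of the root and the light nodes. Give the nodes independent uniform ranks in $[0,1]$. Let $Z$ consist of $Z_0$ and of each node $v$ that is not in the closure of $Z_0$ together with the nodes of smaller rank. Induction on the rank shows that $\cl(Z)=S$.

Fix $v\notin Z_0$ and condition on its rank $p$. Every other node has smaller rank independently with probability $p$. We may couple this random set to contain two independent sets $X_1,X_2\subset S\setminus\{v\}$, each sampled at rate $p/2$. Any fixed branch misses $Z_0\cup X_i$ with probability at most $e^{-pM/2}$.

Choose a branch at $v$. If it meets $Z_0\cup X_1$, choose a path $v=v_0,c_1,\dots,c_t,v_t$ to that set, with $t\le j$, using $X_1$ only. Except with probability $je^{-pM/2}$, all the branches at $(v_i,c_{i+1})$, $0\le i<t$, meet $Z_0\cup X_2$. In that event, $(*)$ puts $v_{t-1},\dots,v_0$ in turn in $\cl(Z_0\cup X_1\cup X_2)$. Therefore
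\[
\Pr(v\in Z)\le\int_0^1(j+1)e^{-pM/2}\,dp\le\frac{2(j+1)}{M},
\]
and some ranking gives $|Z|\le1+h+2(j+1)a/M$.

\underline{The cost}: By Lemma~\ref{join} with $r=j$, the set $Z$ lies in a connected set of size at most $(4j+1)(1+h+(2j+3)a/M)$. We grow that set from the root by branching steps, and reach $S$ by forced steps. Either $h\ge1$ or $a\ge M$, so $1\le h+a/M$. The cost is thus at most
\[
(4j+1)\left(\frac{2(j+1)b}{d-1}+\frac{(2j+4)e\,a}{T}\right)\le82j^2\left(\frac aT+\frac bd\right).
\]
Lemma~\ref{count} completes the proof.
\end{IEEEproof}

For the lower bounds, let $K$ be a smallest simple $d$-regular graph of girth at least $g/2$, and let $N$ be its order. This agrees with the earlier values of $N$. Let $K^-$ be $K$ with one edge of a cycle deleted. It is connected, and every path between the ends of the deleted edge has at least $g/2$ vertices.

\begin{theorem}\label{lowg}
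Let $b\le(d-2)a$, and suppose that $k=\max\{\lfloor a/N\rfloor,\lfloor2b/(gd)\rfloor\}\ge1$. Then some $(d_l,d_r,g)$ graph has $|\cE(a,b)|\ge(n/a)\lfloor d_r/2\rfloor^{k-1}$.
\end{theorem}
\begin{IEEEproof}
If $k=\lfloor a/N\rfloor$, let a \emph{piece} be the Tanner graph whose variable nodes and checks are the vertices and edges of $K^-$. Otherwise, let it be a path with $g/2$ variable nodes, each with $d-2$ further checks of degree one. In both cases, two end nodes lack one check each.

Place $k$ junction checks in a cycle. Between each junction and the next, insert $q=\lfloor d_r/2\rfloor$ new copies of the piece. Every cycle lies in one copy or crosses a copy from end to end, so the girth is at least $g$. Choosing one copy in each of the $k$ positions gives $q^k$ members of $\cE(a,b)$, while $n\le qa$.
\end{IEEEproof}

\begin{remark}\label{cages}
Regular subgraphs of generalized polygons give $d$-regular graphs of girth at least $6$, $8$ and $12$ with $O(d^2)$, $O(d^3)$ and $O(d^5)$ vertices, respectively~\cite{EJ}. Hence $N=O(T)$ for $g\le16$ and $g=22,24$. At these girths, the worst-case exponent of $d_r$ is $\Theta(a/T+b/d)$, with absolute constants, once $a/T+b/d$ exceeds an absolute constant. For the other girths, we only use the Erd\H{o}s--Sachs bound $N\le4(d-1)^{g/2-1}$~\cite{EJ}, and our upper and lower bounds do not match.
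\end{remark}

\subsection{Detection of a Single Trapping Set}

Theorems~\ref{low68} and~\ref{lowg} rest on the size of the output. We now show, under the exponential time hypothesis (ETH), that the search is nearly as expensive when only one set is wanted.

We use a theorem of Marx~\cite{Marx}, in the form given in~\cite{CCMM}. Under ETH, there is a constant $\alpha>0$ with the following property. For every fixed graph $P$ of treewidth $\tau\ge2$, binary constraint satisfaction with constraint graph $P$ and domain $D$ cannot be decided in time $O(|D|^{\alpha\tau/\log\tau})$.

\begin{theorem}\label{eth}
Assume ETH. There is an absolute constant $c>0$ such that the following holds for all $d_l\ge3$, all $g\ge6$ and infinitely many $a$. With $k=a/N$, no algorithm decides in time $O(n^{ck/\log k})$ whether a Tanner graph of variable degree $d_l$, girth at least $g$ and unrestricted check degrees has an $(a,0)$ ETS.
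\end{theorem}
\begin{IEEEproof}
Let $P$ be a large cubic expander whose order is $2$ modulo $4$. It is connected, its number $m$ of edges is odd, and its treewidth is $\Omega(m)$. Put $a=5Nm$.

Delete from $K$ two edges outside a spanning tree. Replace each of the four lost incidences by an edge to one end of a new copy of $K^-$. Regard the vertices as variable nodes and the edges as degree-two checks. This gives a connected \emph{gadget} with $5N$ variable nodes. Four of them, called \emph{ports}, lack one check each. A path between two ports has at least $g/2$ variable nodes.

Consider an instance on $P$. Create a check $(u,\{e,e'\},z)$ for each vertex $u$, each pair of distinct edges $e,e'$ at $u$, and each $z\in D$. For each edge $e=uv$ and each pair $(z,z')$ allowed on it, create a gadget. Join its ports, one each, to the two checks $(u,\{e,e'\},z)$ and the two checks $(v,\{e,e''\},z')$. The resulting graph has variable degree $d$, girth at least $g$, and $n\le a|D|^2$.

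A satisfying assignment selects $m$ gadgets that form an $(a,0)$ ETS. Conversely, the degree-two checks force an $(a,0)$ trapping set to be a union of exactly $m$ gadgets. Let $m_e$ of them belong to the edge $e$. Summing the degrees of the checks $(u,\{e,e'\},z)$ over $z$ shows that $m_e+m_{e'}$ is even. Since $P$ is connected, all the $m_e$ have the same parity. Their sum is the odd number $m$, so each equals $1$. The checks then force the selected pairs to agree at every vertex.

An algorithm as in the statement would thus decide the instance in time $O(|D|^{10cm/\log(5m)})$ for large $m$. If $c$ is small enough, this contradicts the cited theorem.
\end{IEEEproof}

\subsection{Large $d_l$}

The factor $(da)^{2a}$ in Lemma~\ref{count} pays for choosing the forced steps one at a time. It dominates when $d_r$ is comparable to $d_l$, as in finite-geometry codes. For ETSs and large $d_l$, almost all of these choices can be avoided, because a small sample determines nearly the whole set.

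\begin{theorem}\label{subexp}
Let $G$ be a $(d_l,d_r,6)$ graph, let $\Delta=d_ld_r$, and suppose that $p=8\sqrt{(\ln\Delta)/d_l}\le1$. The ETSs in $\cC(a,b)$ number at most $n\,\Delta^{Cp(a+b)}$ and can be listed in time $O(n\,\Delta^{Cp(a+b)})$, where $C$ and the implied constant are absolute.
\end{theorem}
\begin{IEEEproof}
Let $S$ be such an ETS. Each check of a given node is unsatisfied or leads to a different node, so $a+b>d$ and $p(a+b)\ge1$. (If $a+b\le d$, there is nothing to list.) Call a node \emph{deficient} if it has more than $d/2$ unsatisfied checks. There are at most $2b/d$ deficient nodes.

Sample $X\subset S$ at rate $p$. Let $U$ be the set of unsatisfied checks of $S$ that lie in $\Gamma(X)$. Let $Q$ be the set of variable nodes $v$ of $G$ such that
\begin{enumerate}
\item[(i)] $v$ has at least $pd/4$ checks in $\Gamma(X)\setminus U$, and
\item[(ii)] no check of $v$ has two neighbors in $X\setminus\{v\}$.
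\end{enumerate}
The set $Q$ is determined by $X$ and $U$. Let $W$ be the symmetric difference of $Q$ and $S$.

A node of $S$ always satisfies (ii), since $S$ is elementary. If it is not deficient, it is adjacent to at least $d/2$ nodes of $S$. By the Chernoff bound, it then fails (i) with probability at most $e^{-pd/16}\le\Delta^{-2}$.

Now let $v\notin S$ be joined to $\sigma$ satisfied checks of $S$. The pairs of nodes of $S$ on these checks are disjoint, since $G$ has no $4$-cycle. There are three cases.
\begin{itemize}
\item If $\sigma=0$, then $v\notin Q$.
\item If $0<\sigma\le d/32$, the count in (i) is a sum of independent indicators with mean at most $pd/16$. So (i) holds with probability at most $(e/4)^{pd/4}\le e^{-pd/16}\le\Delta^{-2}$.
\item If $\sigma>d/32$, then (ii) holds with probability at most $(1-p^2)^{d/32}\le\Delta^{-2}$.
\end{itemize}

At most $a\Delta$ variable nodes have a check in $\Gamma(S)$. Hence $\mathbb{E}|W|\le2b/d+a/\Delta$. Also $\mathbb{E}(|X|+|U|)\le p(a+b)$. Some sample therefore has $|X|+|U|+|W|\le2p(a+b)$.

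Let $Z\subset S$ contain $X$, the deficient nodes, one arbitrary node, and a node equal or adjacent to each member of $W$. Apply Lemma~\ref{join} with $r=1$ and $M=d/2$. It follows that $X\cup U\cup W$ lies in a subtree of $G$ with at most $t=O(p(a+b))$ edges. A walk of length at most $2t$ from a variable node visits this subtree.

There are $n\,\Delta^{O(t)}$ such walks, and $2^{O(t)}$ ways to mark $X$, $U$ and $W$ on each. For each marked walk, compute $Q$, take its symmetric difference with $W$, and test whether the result is an ETS in $\cC(a,b)$. This takes time polynomial in $t$ and $\Delta$, and every required set is produced.
\end{IEEEproof}

\begin{remark}
If $d_r\le d_l^{O(1)}$ and $b\le a$, the bound is $n\,2^{O(a(\log d_l)^{3/2}/\sqrt{d_l})}$. This is $n\,2^{o(a)}$ as $d_l\to\infty$, uniformly in $a$.
\end{remark}

\section{Conclusion}

In this paper, we bounded the number of connected trapping sets of a variable-regular LDPC code and the work needed to find them. For girths $6$ and $8$, a layered search that branches only a limited number of times is complete, and its exponent in the check degree is optimal up to an additive constant. For larger girths, growth along uniquely determined short paths reduces the exponent to $O(g^2(a/T+b/d_l))$, which is the correct order at the girths listed in Remark~\ref{cages}.

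These are worst-case and asymptotic results. We make no claim that Algorithm 1 is faster than the search of~\cite{HB} on typical codes with small check degrees. Three questions remain open: the order of the exponent at the other girths, the exponent of an individual structure rather than of a range of classes, and whether $\sqrt{d_l}$ can be replaced by $d_l$ in Theorem~\ref{subexp}.

\begin{thebibliography}{99}

\bibitem{Rich} T. Richardson, ``Error floors of LDPC codes,'' Proc. \emph{41st Allerton Conf.}, 2003, pp. 1426--1435.

\bibitem{MM} A. McGregor and O. Milenkovic, ``On the hardness of approximating stopping and trapping sets,'' \emph{IEEE Trans. Inform. Theory}, vol. 56, no. 4, 2010.

\bibitem{DBhard} A. Dehghan and A. H. Banihashemi, ``Hardness results on finding leafless elementary trapping sets and elementary absorbing sets of LDPC codes,'' arXiv:1711.10543.

\bibitem{Jia} C. Jia, Q. Peng, K. Liu, G. Wang and G. Yan, ``On the intractability of the minimum distance problem for regular LDPC codes,'' arXiv:2606.23161.

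\bibitem{WKP} C.-C. Wang, S. R. Kulkarni and H. V. Poor, ``Finding all small error-prone substructures in LDPC codes,'' \emph{IEEE Trans. Inform. Theory}, vol. 55, no. 5, 2009.

\bibitem{RY} E. Rosnes and \O. Ytrehus, ``An efficient algorithm to find all small-size stopping sets of low-density parity-check matrices,'' \emph{IEEE Trans. Inform. Theory}, vol. 55, no. 9, 2009.

\bibitem{KB} M. Karimi and A. H. Banihashemi, ``On characterization of elementary trapping sets of variable-regular LDPC codes,'' arXiv:1308.1259.

\bibitem{HB} Y. Hashemi and A. H. Banihashemi, ``New characterization and efficient exhaustive search algorithm for elementary trapping sets of variable-regular LDPC codes,'' arXiv:1510.04954.

\bibitem{HBnon} Y. Hashemi and A. H. Banihashemi, ``Characterization and efficient search of non-elementary trapping sets of LDPC codes with applications to stopping sets,'' arXiv:1801.02028.

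\bibitem{DBcage} A. Dehghan and A. H. Banihashemi, ``From cages to trapping sets and codewords: A technique to derive tight upper bounds on the minimum size of trapping sets and minimum distance of LDPC codes,'' arXiv:1711.10539.

\bibitem{DBavg} A. Dehghan and A. H. Banihashemi, ``Asymptotic average multiplicity of structures within different categories of trapping sets, absorbing sets and stopping sets in random regular and irregular LDPC code ensembles,'' arXiv:1705.06798.

\bibitem{DKP} I. Dumer, A. A. Kovalev and L. P. Pryadko, ``Distance verification for LDPC codes,'' arXiv:1605.02410.

\bibitem{Tanner} R. M. Tanner, ``A recursive approach to low complexity codes,'' \emph{IEEE Trans. Inform. Theory}, vol. 27, no. 5, 1981.

\bibitem{ABW} E. Ackerman, O. Ben-Zwi and G. Wolfovitz, ``Combinatorial model and bounds for target set selection,'' \emph{Theoret. Comput. Sci.}, vol. 411, 2010.

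\bibitem{Reich} D. Reichman, ``New bounds for contagious sets,'' \emph{Discrete Math.}, vol. 312, 2012.

\bibitem{CFKR} A. Coja-Oghlan, U. Feige, M. Krivelevich and D. Reichman, ``Contagious sets in expanders,'' arXiv:1306.2465.

\bibitem{Sub} A. Subramanian, ``A polynomial bound on the number of light cycles in an undirected graph,'' \emph{Inform. Process. Lett.}, vol. 53, 1995.

\bibitem{Sap} A. A. Sapozhenko, ``On the number of connected subsets with given cardinality of the boundary in bipartite graphs,'' \emph{Metody Diskret. Analiz.}, vol. 45, 1987.

\bibitem{BR} K. Bhowmick and O. Roche-Newton, ``Counting arcs in $\mathbb{F}_q^2$,'' \emph{Discrete Comput. Geom.}, 2024.

\bibitem{EFR} P. Erd\H{o}s, P. Frankl and V. R\"odl, ``The asymptotic number of graphs not containing a fixed subgraph and a problem for hypergraphs having no exponent,'' \emph{Graphs Combin.}, vol. 2, 1986.

\bibitem{Beh} F. A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Nat. Acad. Sci. USA}, vol. 32, 1946.

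\bibitem{EJ} G. Exoo and R. Jajcay, ``Dynamic cage survey,'' \emph{Electron. J. Combin.}, DS16.

\bibitem{Marx} D. Marx, ``Can you beat treewidth?'' \emph{Theory of Computing}, vol. 6, 2010.

\bibitem{CCMM} V. Cohen-Addad, \'E. Colin de Verdi\`ere, D. Marx and A. de Mesmay, ``Almost tight lower bounds for hard cutting problems in embedded graphs,'' \emph{J. ACM}, vol. 68, no. 4, 2021.

\end{thebibliography}
\end{document}
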